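# A short proof of the fixed-domain limit theorems for covariance tapering in Matérn models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang and Loh (2011) studied the tapered MLE of the microergodic parameter of a Matérn Gaussian random field on a bounded domain, with known smoothness and with the scale parameter fixed at an arbitrary value. In dimensions $d\le 3$ they proved strong consistency and asymptotic normality, provided that the spectral density of the taper decays fast enough and the taper range shrinks slowly enough. This article gives a short, self-contained proof of their three theorems. The error caused by the misspecified covariance is bounded by integrating the relative error of the spectral density against a bounded weight of total mass $n$. This one inequality yields all three theorems and allows the taper range to shrink faster.

**AMS subject classifications:** Primary 62M30; secondary 62E20, 60G15.

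**Keywords and phrases:** Asymptotic normality, Bessel's inequality, covariance tapering, fixed-domain asymptotics, leverage function, Matérn covariance, strong consistency.

## 1. Introduction

Consider a centered Gaussian random field $X$ on $\mathbb R^d$ with Matérn covariance

$$
\mathrm{Cov}(X(\mathbf x),X(\mathbf y))=\sigma^2K_\alpha(\mathbf x-\mathbf y),\qquad
K_\alpha(\mathbf x)=\frac{(\alpha\|\mathbf x\|)^\nu}{2^{\nu-1}\Gamma(\nu)}\,\mathcal K_\nu(\alpha\|\mathbf x\|).
$$

Here $\mathcal K_\nu$ is the modified Bessel function of the second kind, $\nu>0$ is known and $\alpha,\sigma>0$ are unknown. We have $\sigma^2K_\alpha(\mathbf x)=\int e^{\imath\mathbf w'\mathbf x}f_{\alpha,\sigma}(\mathbf w)\,d\mathbf w$, where

$$
f_{\alpha,\sigma}(\mathbf w)=\frac{\Gamma(\nu+d/2)}{\pi^{d/2}\Gamma(\nu)}\,
\frac{\sigma^2\alpha^{2\nu}}{(\alpha^2+\|\mathbf w\|^2)^{\nu+d/2}}; \tag{1}
$$

see Stein [12] for background. The data are $\mathbf X_n=(X(\mathbf x_1),\dots,X(\mathbf x_n))'$, observed at distinct points of a fixed cube $[0,T]^d$. The points are otherwise arbitrary and may change with $n$. The quantity to be estimated is the microergodic parameter $\sigma^2\alpha^{2\nu}$.

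Fix any $\alpha_1>0$, a correlation function $K_{\rm tap}$ and ranges $\gamma_n\in(0,1]$. Tapering fits the correlation function

$$
\tilde K_{\alpha_1,n}(\mathbf x)=K_{\alpha_1}(\mathbf x)K_{\rm tap}(\mathbf x/\gamma_n)
$$

in place of $K_\alpha$. If $K_{\rm tap}$ has compact support, the matrix $\tilde{\mathbf R}_n=(\tilde K_{\alpha_1,n}(\mathbf x_j-\mathbf x_k))_{j,k}$ is sparse. Maximizing the resulting likelihood over the variance gives

$$
\hat\sigma_{1,n}^2=n^{-1}\mathbf X_n'\tilde{\mathbf R}_n^{-1}\mathbf X_n .
$$

The two conclusions of interest, both under the true law of $X$ and as $n\to\infty$, are

$$
\hat\sigma_{1,n}^2\alpha_1^{2\nu}\to\sigma^2\alpha^{2\nu}\quad\text{with probability 1}, \tag{2}
$$

$$
\sqrt n\,(\hat\sigma_{1,n}^2\alpha_1^{2\nu}-\sigma^2\alpha^{2\nu})\to N\big(0,2(\sigma^2\alpha^{2\nu})^2\big)\quad\text{in law}. \tag{3}
$$

For $d\le3$, Zhang [14] proved (2) without a taper, and Kaufman, Schervish and Nychka [7] proved it for a taper of fixed range. Du, Zhang and Mandrekar [5] obtained (3) for $d=1$. Wang and Loh [13] then established (2) and (3) for $d\le3$ and slowly shrinking $\gamma_n$. Kaufman and Shaby [8] used their result to treat an estimated scale parameter. Their argument was adapted to other problems by Bevilacqua, Faouzi, Furrer and Porcu [3], Li [9] and Ma and Bhadra [10].

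More recently, Simas and Wallin [11] treated unknown smoothness on regular grids. Castruccio [4] developed a general efficiency theory which includes the untapered case of (3) and bounds on the Fisher information valid for every design. The main theorems of these two papers concern spectral densities that do not vary with $n$, whereas the density fitted here does.

This article reproves the three theorems of [13] under weaker hypotheses. We impose the following condition on the taper.

**Condition A.** *$K_{\rm tap}$ is a real correlation function with a spectral density $f_{\rm tap}$, and there are constants $M<\infty$ and $\epsilon>\max\{0,1-\nu\}$ such that*

$$
f_{\rm tap}(\mathbf w)\le M(1+\|\mathbf w\|^2)^{-\nu-d/2-\epsilon},\qquad\forall\,\mathbf w\in\mathbb R^d .
$$

*The range is $\gamma_n=C_\gamma n^{-b}$, with constants $0<C_\gamma\le1$ and $b\ge0$.*

Throughout we write $\beta_0=\min\{2,2\epsilon,d\}$.

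**Theorem 1.** *Let $d\ge1$ and assume Condition A. If*

$$
b(2\nu+d)<1\qquad\text{and}\qquad bd(1+\nu/\epsilon)<1, \tag{4}
$$

*then (2) holds.*

**Remark.** Theorem 1 of [13] assumes Condition A with an isotropic, compactly supported taper, together with $d\le3$, $\epsilon>d/4$ and $b<1/(4\nu+4\epsilon+2d)$. Then $d(1+\nu/\epsilon)<d+4\nu$, so (4) holds.

**Theorem 2.** *Let $1\le d\le3$ and assume Condition A with $\epsilon>d/4$. If*

$$
b(2\nu+d)<\frac12\qquad\text{and}\qquad b\beta_0(1+\nu/\epsilon)<\frac{\beta_0}{d}-\frac12, \tag{5}
$$

*then (3) holds.*

**Remark.** In place of (5), Theorem 2 of [13] assumes that

$$
b<\frac1{8\nu+8\epsilon+2d},\qquad \frac{2b(2\nu+2\epsilon+d)}{m}<\frac{1-2bd}{2d},
$$

where $m=\min\{2,4-d,4\epsilon-d,4\nu+d\}>0$. The first of these inequalities implies the first in (5). Since $\beta_0\le2\epsilon$ and $m/2\le\min\{4-d,4\epsilon-d,d\}=2\beta_0-d$, the second gives

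$$
b\beta_0(1+\nu/\epsilon)\le b(2\nu+2\epsilon)<\frac m{4d}\le\frac{\beta_0}{d}-\frac12 .
$$

Thus Theorem 2 contains Theorem 2 of [13].

**Theorem 3.** *Suppose that no taper is used, so that $\tilde K_{\alpha_1,n}=K_{\alpha_1}$. Then (2) holds for every $d\ge1$, and (3) holds for $1\le d\le3$.*

**Remark.** The second assertion is Theorem 3 of [13].

As in [13], we diagonalize the true and fitted covariance matrices simultaneously and study the eigenvalues $\mu_k$. For (3) it suffices that $\sum_k|\mu_k-1|=o(\sqrt n)$. Wang and Loh, following Ibragimov and Rozanov [6], first bound a sum of squares. For this they factorize the spectral density through convolution powers of a singular kernel and use Fourier analysis on $\mathbb R^{2d}$. They then reach $o(\sqrt n)$ by a mollification argument, and prove (2) separately by a change of measure and Bernstein inequalities. We bound $\sum_k|\mu_k-1|$ directly, by applying Bessel's inequality at one frequency at a time with respect to the *fitted* spectral density. None of the steps just listed is then needed, nor is the theory of equivalent Gaussian measures.

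The weight $\rho_n$ in our bound is a known object. It is the unregularized case of the ridge leverage function of Avron *et al.* [1]; see also Bach [2]. Its total mass is computed in [1], and for the Gaussian kernel it is bounded there by smoothing a point mass in frequency, which is also the idea of our Lemma 1. We make no claim of priority for that lemma, and we have not compared it with the supplementary proofs of [4]. The Taylor expansion used for Lemma 2 is a shortened form of the one in [7] and [13]. What we add is the combination of these ideas into an estimate that is uniform in the taper range.

Section 2 compares the admissible rates with those of [13]. Section 3 reduces the theorems to a bound on the eigenvalues, which is obtained in Sections 4 and 5. The theorems are deduced in Sections 6 and 7, and the Appendix proves Lemma 2.

As to notation, $\imath=\sqrt{-1}$, $\mathcal I\{\cdot\}$ is the indicator function, and integrals without limits are over $\mathbb R^d$. The letter $C$ denotes finite constants that do not depend on $n$, the observation points or the frequency variables. We put

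$$
s=2\nu+d,\qquad \sigma_1^2=\sigma^2\alpha^{2\nu}/\alpha_1^{2\nu},\qquad f=f_{\alpha,\sigma},\qquad f_1=f_{\alpha_1,\sigma_1},
$$

and let $g_n$ be the spectral density of $\sigma_1^2\tilde K_{\alpha_1,n}$. It is the convolution of $f_1$ with a probability measure, and so is strictly positive.

## 2. Numerical comparison of tapering rates

If $d\le2$ and $\epsilon\ge1$, then $\beta_0=d$ and $d(1+\nu/\epsilon)\le2\nu+d$. Conditions (4) and (5) then reduce to $b<1/(2\nu+d)$ and $b<1/(4\nu+2d)$ respectively. This applies to the Wendland tapers in the experiments of [13], Section 2.2, for which one may take $\epsilon=3/2-\nu$.

Because $\nu+\epsilon>1$, the hypotheses of [13] force $b<1/(4+2d)$ for (2) and $b<1/(8+2d)$ for (3), however $\epsilon$ is chosen. Table 1 lists these limits. We do not claim that our ranges are optimal.

*Table 1. Upper limits for $b$ in the settings simulated in [13]*

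| $d$ | $\nu$ | (2) by [13], at most | (2) by Theorem 1 | (3) by [13], at most | (3) by Theorem 2 |
|---|---|---|---|---|---|
| 1 | 1/4 | 1/6 | 2/3 | 1/10 | 1/3 |
| 1 | 1/2 | 1/6 | 1/2 | 1/10 | 1/4 |
| 2 | 1/8 | 1/8 | 4/9 | 1/12 | 2/9 |
| 2 | 1/4 | 1/8 | 2/5 | 1/12 | 1/5 |

## 3. Two moment inequalities

Let $\boldsymbol\Sigma_n$ be the covariance matrix of $\mathbf X_n$ and let $\tilde{\boldsymbol\Sigma}_n=\sigma_1^2\tilde{\mathbf R}_n$. Both are positive definite, because $f$ and $g_n$ are positive and the points are distinct. Hence there are $\mathbf a_1,\dots,\mathbf a_n\in\mathbb R^n$ and $\mu_1,\dots,\mu_n>0$, depending on $n$, such that

$$
\mathbf a_j'\tilde{\boldsymbol\Sigma}_n\mathbf a_k=\delta_{jk},\qquad
\mathbf a_j'\boldsymbol\Sigma_n\mathbf a_k=\mu_k\delta_{jk}. \tag{6}
$$

The variables $Y_k=\mu_k^{-1/2}\mathbf a_k'\mathbf X_n$, $1\le k\le n$, are independent $N(0,1)$. Since $\tilde{\boldsymbol\Sigma}_n^{-1}=\sum_k\mathbf a_k\mathbf a_k'$, we have $\hat\sigma_{1,n}^2/\sigma_1^2=n^{-1}\sum_k\mu_kY_k^2$. Therefore

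$$
\frac{\hat\sigma_{1,n}^2\alpha_1^{2\nu}}{\sigma^2\alpha^{2\nu}}-1=S_n+D_n,\qquad
S_n=\frac1n\sum_{k=1}^n(Y_k^2-1),\quad D_n=\frac1n\sum_{k=1}^n(\mu_k-1)Y_k^2. \tag{7}
$$

Define $\Delta_n=\sum_{k=1}^n|\mu_k-1|$. Expanding $S_n^4$, and applying Minkowski's inequality to $D_n$, we get

$$
ES_n^4\le Cn^{-2},\qquad E|D_n|^p\le(\Delta_n/n)^p\,E|Y_1|^{2p},\qquad\forall\,p\ge1. \tag{8}
$$

It remains to bound the deterministic quantity $\Delta_n$.

## 4. Spectral analysis

The following lemma is the main step.

**Lemma 1.** *Suppose that, for some constant $A$,*

$$
g_n(\mathbf w)\le A(1+\|\mathbf v\|)^s g_n(\mathbf w+\mathbf v),\qquad\forall\,\mathbf v,\mathbf w\in\mathbb R^d. \tag{9}
$$

*Then there is a function $\rho_n$ on $\mathbb R^d$ with*

$$
0\le\rho_n\le C,\qquad\int\rho_n=n,\qquad\Delta_n\le\int\Big|\frac f{g_n}-1\Big|\,\rho_n,
$$

*where $C$ depends only on $A$, $s$, $d$ and $T$.*

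*Proof.* Write $\mathbf a_k=(a_{k1},\dots,a_{kn})'$ and define

$$
\psi_k(\mathbf w)=\sum_{j=1}^na_{kj}e^{\imath\mathbf w'\mathbf x_j},\qquad
\rho_n=g_n\sum_{k=1}^n|\psi_k|^2 .
$$

By (6), the $\psi_k$ are orthonormal in $L^2(g_n)$ and $\int|\psi_k|^2f=\mu_k$. Hence $\int\rho_n=n$ and

$$
\Delta_n=\sum_{k=1}^n\Big|\int|\psi_k|^2(f-g_n)\Big|\le\int\Big|\frac f{g_n}-1\Big|\,\rho_n .
$$

To bound $\rho_n$, fix a Schwartz function $h$ such that $\int e^{\imath\mathbf v'\mathbf x}h(\mathbf v)\,d\mathbf v=1$ for all $\mathbf x\in[0,T]^d$. The Fourier transform of a smooth cutoff function, suitably normalized, will do. Since every $\mathbf x_j$ lies in $[0,T]^d$,

$$
\psi_k(\mathbf w)=\int\psi_k(\mathbf w+\mathbf v)h(\mathbf v)\,d\mathbf v
=\int\psi_k(\mathbf v)\,\frac{h(\mathbf v-\mathbf w)}{g_n(\mathbf v)}\,g_n(\mathbf v)\,d\mathbf v .
$$

The right side is the inner product in $L^2(g_n)$ of $\psi_k$ with $\overline{h(\cdot-\mathbf w)}/g_n$, a function that does not depend on $k$. Bessel's inequality and (9) give

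$$
\rho_n(\mathbf w)\le g_n(\mathbf w)\int\frac{|h(\mathbf v)|^2}{g_n(\mathbf w+\mathbf v)}\,d\mathbf v
\le A\int(1+\|\mathbf v\|)^s|h(\mathbf v)|^2\,d\mathbf v<\infty. \qquad\square
$$

## 5. Tapered covariance functions

The next lemma checks (9) and bounds the relative error of the spectral density. Its proof is in the Appendix.

**Lemma 2.** *Assume Condition A. Let $L_n=\gamma_n^{-1-\nu/\epsilon}$ and $0<\beta\le\min\{2,2\epsilon\}$. Then (9) holds with $A=\max\{1,\alpha_1^{-s}\}$, and*

$$
\Big|\frac{f(\mathbf w)}{g_n(\mathbf w)}-1\Big|\le C\gamma_n^{-s}f(\mathbf w)+C\Big(\frac{L_n}{\|\mathbf w\|}\Big)^\beta,\qquad\forall\,\mathbf w\ne0. \tag{10}
$$

*Without a taper, the same conclusions hold with $\gamma_n=\epsilon=1$.*

Now let $0<\beta<\beta_0$, so that $\beta<d$. Using $\rho_n\le C$ on the ball of radius $n^{1/d}$, and $\int\rho_n=n$ outside it, we find

$$
\int f\rho_n\le C,\qquad
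\int\|\mathbf w\|^{-\beta}\rho_n(\mathbf w)\,d\mathbf w
\le C\int_{\|\mathbf w\|\le n^{1/d}}\|\mathbf w\|^{-\beta}d\mathbf w+n^{1-\beta/d}\le Cn^{1-\beta/d}.
$$

Lemmas 1 and 2 therefore give $\Delta_n\le C\gamma_n^{-s}+CL_n^\beta n^{1-\beta/d}$. That is,

$$
\Delta_n\le Cn^{b(2\nu+d)}+Cn^{1-\beta/d+b\beta(1+\nu/\epsilon)},\qquad\forall\,\beta\in(0,\beta_0), \tag{11}
$$

where $C$ may depend on $\beta$. Without a taper, (11) holds with $b=0$ and $\epsilon=1$.

**Remark.** The argument of [13] uses the lower bound $g_n\ge c\gamma_n^df$, which is part of equation (29) there. When $\gamma_n\to0$, this bound requires $f_{\rm tap}(0)>0$. Indeed, for a compactly supported taper,

$$
\gamma_n^{-d}g_n(0)=\frac{\sigma_1^2}{(2\pi)^d}\int K_{\alpha_1}(\gamma_n\mathbf x)K_{\rm tap}(\mathbf x)\,d\mathbf x\to\sigma_1^2f_{\rm tap}(0).
$$

The hypotheses of [13] allow $f_{\rm tap}(0)=0$. For an example, take the Laplacian of a smooth isotropic correlation function supported in the unit ball, normalized to equal 1 at the origin. Lemma 2 covers such tapers as well.

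## 6. Proof of Theorem 1

Under (4), both exponents in (11) are less than 1. Hence $\Delta_n/n\le Cn^{-\delta}$ for some $\delta>0$. Choose $p>\max\{1,1/\delta\}$. By (8),

$$
E\sum_{n\ge1}\big(S_n^4+|D_n|^p\big)<\infty .
$$

The series therefore converges with probability 1, so $S_n\to0$ and $D_n\to0$ with probability 1. By (7), this proves (2). $\square$

## 7. Proofs of Theorems 2 and 3

Under (5), both exponents in (11) are less than $1/2$ when $\beta$ is close enough to $\beta_0$. By (8) with $p=1$,

$$
E|\sqrt n\,D_n|\le\Delta_n/\sqrt n\to0 .
$$

Also $\sqrt n\,S_n$ has the law of $(\chi_n^2-n)/\sqrt n$, which tends to $N(0,2)$. Now (3) follows from (7) and Slutsky's lemma. This proves Theorem 2.

Without a taper, (11) holds with $b=0$ and $\beta_0=\min\{2,d\}$. For these values (4) holds for every $d$, and (5) holds for $d\le3$. The two preceding arguments therefore prove Theorem 3. $\square$

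## 8. Appendix

*Proof of Lemma 2.* Since $K_{\rm tap}$ is a real correlation function, $f_{\rm tap}$ is an even probability density. Let $\mathbf U$ be a random vector with density $q(\mathbf u)=\gamma_n^df_{\rm tap}(\gamma_n\mathbf u)$. Without a taper, let $\mathbf U=0$. A product of covariance functions corresponds to a convolution of spectral measures, so

$$
g_n(\mathbf w)=Ef_1(\mathbf w+\mathbf U).
$$

By Condition A, in which $\nu+\epsilon>1$,

$$
E\mathbf U=0,\qquad E\|\mathbf U\|^2\le C\gamma_n^{-2},\qquad q(\mathbf u)\le ML_n^{2\epsilon}\|\mathbf u\|^{-s-2\epsilon}. \tag{12}
$$

By (1) and the choice of $\sigma_1$, there is a single constant $c>0$ such that

$$
f(\mathbf w)=c(\alpha^2+\|\mathbf w\|^2)^{-s/2},\qquad f_1(\mathbf w)=c(\alpha_1^2+\|\mathbf w\|^2)^{-s/2}.
$$

The triangle inequality gives

$$
(\alpha_1^2+\|\mathbf w+\mathbf v\|^2)^{1/2}\le(\alpha_1^2+\|\mathbf w\|^2)^{1/2}(1+\|\mathbf v\|/\alpha_1).
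$$

Hence $f_1(\mathbf w)\le A(1+\|\mathbf v\|)^sf_1(\mathbf w+\mathbf v)$, which is Peetre's inequality. Replacing $\mathbf w$ by $\mathbf w+\mathbf U$ and taking expectations proves (9).

Next, Jensen's inequality for the convex function $t\mapsto t^{-s/2}$ gives $g_n(\mathbf w)\ge c(\alpha_1^2+\|\mathbf w\|^2+E\|\mathbf U\|^2)^{-s/2}$. Since $\gamma_n\le1$, it follows that

$$
1/g_n(\mathbf w)\le C(\|\mathbf w\|^s+\gamma_n^{-s}). \tag{13}
$$

CASE 1. Suppose $0<\|\mathbf w\|\le L_n$. Since $\|\mathbf w\|^sf(\mathbf w)\le c$, (13) gives

$$
|f(\mathbf w)/g_n(\mathbf w)-1|\le C+C\gamma_n^{-s}f(\mathbf w).
$$

This implies (10), because $L_n/\|\mathbf w\|\ge1$.

CASE 2. Suppose $\|\mathbf w\|>L_n$. For $j=0,1,2$, the derivatives of $f_1$ of order $j$ at $\mathbf v\neq0$ are bounded by $C\|\mathbf v\|^{-s-j}$. Consequently, for every $\mathbf u$,

$$
|f_1(\mathbf w+\mathbf u)-f_1(\mathbf w)-\mathbf u'\nabla f_1(\mathbf w)|
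\le C\|\mathbf u\|^2\|\mathbf w\|^{-s-2}+f_1(\mathbf w+\mathbf u)\,\mathcal I\{\|\mathbf u\|>\|\mathbf w\|/2\}.
$$

For $\|\mathbf u\|\le\|\mathbf w\|/2$ this is Taylor's theorem. For $\|\mathbf u\|>\|\mathbf w\|/2$, each of $f_1(\mathbf w)$ and $|\mathbf u'\nabla f_1(\mathbf w)|$ is at most $C\|\mathbf u\|^2\|\mathbf w\|^{-s-2}$.

Put $\mathbf u=\mathbf U$ and take expectations. The gradient term has mean zero. The last term vanishes if there is no taper, and otherwise its expectation is at most $\sup_{\|\mathbf u\|>\|\mathbf w\|/2}q(\mathbf u)\int f_1$. Thus (12) gives

$$
|g_n(\mathbf w)-f_1(\mathbf w)|\le C\gamma_n^{-2}\|\mathbf w\|^{-s-2}+CL_n^{2\epsilon}\|\mathbf w\|^{-s-2\epsilon}.
$$

The mean value theorem in $\alpha^2$ gives $|f(\mathbf w)-f_1(\mathbf w)|\le C\|\mathbf w\|^{-s-2}$. Finally, since $1\le\gamma_n^{-1}\le L_n<\|\mathbf w\|$, (13) gives $1/g_n(\mathbf w)\le C\|\mathbf w\|^s$. Combining these three bounds,

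$$
\Big|\frac{f(\mathbf w)}{g_n(\mathbf w)}-1\Big|
\le C\Big(\frac{L_n}{\|\mathbf w\|}\Big)^2+C\Big(\frac{L_n}{\|\mathbf w\|}\Big)^{2\epsilon}
\le C\Big(\frac{L_n}{\|\mathbf w\|}\Big)^\beta .
$$

This completes the proof of (10). $\square$
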